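\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bK}{\bm K_z}
\newcommand{\bT}{\tilde{\bm T}_z}
\newcommand{\bS}{\bm S}
\newcommand{\bC}{\bm C}
\newcommand{\bG}{\bm G}
\newcommand{\bR}{\bm R}
\newcommand{\bI}{\bm I}
\newcommand{\bL}{\bm L}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\gam}{\bm\gamma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\huge Error analysis of kernel matrix completion and extrapolation via completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-square error bound of Gim\'enez-Febrer, Pag\`es-Zamora and Giannakis for Kronecker kernel matrix completion and extrapolation (KKMCEX) is given here a short and elementary proof. Completing one square yields an inequality with a free vector, and two choices of this vector produce the two constants in the bias. The variance bound is read off the estimator. No matrix inversion lemma, matrix square root or eigenvalue inequality for products is involved. The bound is obtained with its original constants, and it extends to singular kernels and to white noise that is not Gaussian.
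\end{abstract}

\section{Introduction}
Matrix completion (MC) seeks the missing entries of a partially observed matrix. Low rank can suffice for this purpose~\cite{candes}, but it says nothing about a row or column in which no entry is observed. Kernels that encode similarities among rows and among columns make it possible to extrapolate to those as well~\cite{abernethy,bazerque}.

The Kronecker kernel MC and extrapolation (KKMCEX) method of~\cite{source} treats the whole task as a single kernel ridge regression. Its main guarantee, \cite[Thm.~2]{source}, bounds the mean-square error (MSE) for every sampling pattern. A later study by the same authors~\cite{general} concerns a different figure of merit, the generalization error. We are not aware of a published simplification of the proof of the MSE bound.

Most of the effort in that proof goes into the eigenvalues of the residual left by a regularized Nystr\"om approximation. In~\cite{source}, the kernel is diagonalized and split into square roots, and the matrix inversion lemma (MIL) expresses the residual through an auxiliary matrix of the kind found in~\cite[Thm.~1]{alaoui}; see also~\cite{bach}. An inequality for the eigenvalues of a product is then derived from the min-max theorem and applied twice, once on each side of a matrix inversion. For a different comparison, the proof of~\cite[Lemma~1]{fanuel} handles the same residual with square roots and the fact that inversion reverses the semidefinite order.

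The present note replaces this chain by the completion of a square. The quadratic form of the residual is the minimum of a nonnegative cost, and evaluating the cost at two trial points gives the required bounds. The devices themselves are classical. The minimum is the variational formula for a Schur complement~\cite[App.~A.5.5]{boyd}, and our dimension count is the usual one behind eigenvalue interlacing~\cite[Ch.~4]{horn}. The split into bias and variance is the one in~\cite[Lemma~2]{source}. All three are carried out in full below, and nothing beyond the spectral theorem for symmetric matrices is assumed.

Section~II sets up the model and the estimator. Section~III states the bound and discusses it, and Section~IV concludes. The complete proof is in the Appendix.

\noindent\textbf{Notation.} Vectors and matrices are real and are set in bold lower and upper case, respectively. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $\bm A\preceq\bm B$ if $\bm B-\bm A$ is positive semidefinite. As in~\cite{source}, eigenvalues are listed in ascending order. An eigenvector matrix is any orthogonal matrix whose columns are eigenvectors in that order.

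\section{Preliminaries}
Let $\bm F\in\mathbb R^{N\times L}$ be the unknown matrix, and let $\bm K_x\in\mathbb R^{N\times N}$ and $\bm K_y\in\mathbb R^{L\times L}$ be kernel matrices. With $\bK:=\bm K_y\otimes\bm K_x$, the model of~\cite{source} is
\begin{equation}\label{eq:model}
\bv:=\text{vec}(\bm F)=\bK\gam
\end{equation}
for a deterministic $\gam\in\mathbb R^{NL}$. We will only use that $\bK$ is symmetric positive semidefinite. Its largest eigenvalue, called $\sigma_{NL}$ in~\cite{source}, is denoted by $\sigma$.

Suppose that $S$ distinct entries are observed, with $1\le S\le NL$. The sampling matrix $\bS\in\{0,1\}^{S\times NL}$ consists of the corresponding rows of the identity, so that $\bS\bS^T=\bI$. The data are
\begin{equation}\label{eq:data}
\bar{\bm m}=\bS\bv+\bar{\bm e},\qquad \bar{\bm e}:=\bS\bm e
\end{equation}
where $\bm e\in\mathbb R^{NL}$ is noise. Given a regularization parameter $\mu>0$, define
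\begin{equation}\label{eq:CG}
\bC:=\bS\bK\bS^T+\mu\bI,\qquad \bG:=\bK\bS^T\bC^{-1}
\end{equation}
where the inverse exists because $\bC\succeq\mu\bI$. The KKMCEX estimate of $\bv$ is $\hat{\bv}_K:=\bG\bar{\bm m}$.

\section{KKMCEX error analysis}
The quantity to be bounded is
\begin{equation}
\text{MSE}:=\mathbb E_{\bm e}\{\|\bv-\hat{\bv}_K\|_2^2\}.
\end{equation}
Its bias term is governed by the following matrix.

\noindent\textbf{Definition 1}. The regularized Nystr\"om approximation of $\bK$ and its residual are the symmetric matrices
\begin{equation}\label{eq:R}
\bT:=\bK\bS^T\bC^{-1}\bS\bK,\qquad \bR:=\bK-\bT.
\end{equation}
We let $\lambda_1\le\dots\le\lambda_{NL}$ be the eigenvalues of $\bR$, and $\bL$ an eigenvector matrix of $\bR$.

The next lemma locates these eigenvalues; its proof is in Appendix~A.

\begin{lemma}\label{lem:eig}
All $\lambda_i$ lie in $[0,\sigma]$, and $\lambda_S\le\mu\sigma/(\sigma+\mu)$.
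\end{lemma}

The MSE bound follows in a few lines, given in Appendix~B.

\begin{theorem}\label{th:mse}
Let $\bK$ be positive semidefinite with largest eigenvalue $\sigma$, let $\mu>0$, and set $\tilde{\gam}:=\bL^T\gam$. For every sampling pattern, and every noise vector $\bm e$ with mean zero and covariance $\nu^2\bI$,
\begin{equation}\label{eq:bound}
\text{\normalfont MSE}\le
\frac{\mu^2\sigma^2}{(\sigma+\mu)^2}\sum_{i=1}^{S}\tilde\gamma_i^2
+\sigma^2\!\sum_{i=S+1}^{NL}\!\tilde\gamma_i^2
+\frac{S\nu^2\sigma^2}{\mu^2}.
\end{equation}
\end{theorem}

For nonsingular $\bK$ and Gaussian $\bm e$, this is exactly~\cite[Thm.~2]{source}. Theorem~\ref{th:mse} also covers the bandlimited and other rank-deficient kernels proposed in~\cite{source}, provided that \eqref{eq:model} holds.

Neither of the two bias constants can be lowered. Indeed, $\bK=\sigma\bI$ gives $\bR=\sigma\bI-\frac{\sigma^2}{\sigma+\mu}\bS^T\bS$, whose first $S$ eigenvalues equal $\mu\sigma/(\sigma+\mu)$ while the rest equal $\sigma$. The first two terms of \eqref{eq:bound} then equal the bias term $\|\bR\gam\|_2^2$ for every $\gam$. The remarks that follow are not needed for the proof.

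\noindent\textbf{Remark 1}. The proof has a statistical reading. Kernel ridge regression is the linear minimum MSE estimator of a random signal with covariance $\bK$ in white noise of variance $\mu$~\cite{romero}, and $\bR$ is its error covariance; see also~\cite{kanagawa}. It therefore does at least as well as returning zero, which explains the constant $\sigma$. On the observed entries it also does at least as well as scaling the data by $\sigma/(\sigma+\mu)$, which explains the constant $\mu\sigma/(\sigma+\mu)$.

\noindent\textbf{Remark 2}. For nonsingular $\bK$, one could also shorten the proof in~\cite{source} while keeping its tools, in the manner of~\cite{fanuel}. The MIL and the order reversal under inversion give
\[
\bR=(\bK^{-1}+\mu^{-1}\bS^T\bS)^{-1}\preceq(\sigma^{-1}\bI+\mu^{-1}\bS^T\bS)^{-1}
\]
after which Weyl's monotonicity theorem~\cite[Ch.~4]{horn} yields Lemma~\ref{lem:eig}. Appendix~A dispenses with these three results and with the inverse of $\bK$.

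\noindent\textbf{Remark 3}. The ordering convention is part of the theorem, both here and in~\cite{source}. Take $NL=2$, $\bK=\bI$, $\mu=1$ and $\bS=[0,1]$, so that $\bR=\text{diag}(1,\frac12)$. For $\gam=[1,0]^T$ the MSE is $1+\nu^2/4$, whereas the wrongly ordered choice $\bL=\bI$ would put $1/4+\nu^2$ on the right of \eqref{eq:bound}, which is smaller when $\nu^2<1$. Likewise, the symbol $\preceq$ in~\cite[Lemma~4]{source} must be read as a comparison of ordered eigenvalues, since here $\bR\not\preceq\text{diag}(\frac12,1)$.

\section{Conclusions}
The MSE bound for KKMCEX has been derived from one completed square, a dimension count and a product of norms. Since the kernel is never inverted and only two moments of the noise are used, the assumptions of nonsingularity and Gaussianity can be dropped.

\appendix

\subsection{Proof of Lemma~\ref{lem:eig}}
By \eqref{eq:CG} and \eqref{eq:R}, we have $\bC\bG^T=\bS\bK$ and $\bG\bC\bG^T=\bT$. For $\bx\in\mathbb R^{NL}$ and $\by\in\mathbb R^S$, completing the square in $\by$ thus gives
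\begin{align*}
&(\bx-\bS^T\by)^T\bK(\bx-\bS^T\by)+\mu\|\by\|_2^2\\
&\qquad=\bx^T\bK\bx-2\by^T\bS\bK\bx+\by^T\bC\by\\
&\qquad=\bx^T\bR\bx+(\by-\bG^T\bx)^T\bC(\by-\bG^T\bx).
\end{align*}
Hence $\bx^T\bR\bx$ is the minimum over $\by$ of the first line. Since $\bm 0\preceq\bK\preceq\sigma\bI$, it follows that for all $\bx$ and $\by$,
\begin{equation}\label{eq:key}
0\le\bx^T\bR\bx\le\sigma\|\bx-\bS^T\by\|_2^2+\mu\|\by\|_2^2.
\end{equation}
The choice $\by=\bm 0$ shows that all $\lambda_i$ lie in $[0,\sigma]$.

Next, pick a unit vector $\bu\in\mathbb R^S$ such that $\bx:=\bS^T\bu$ is orthogonal to the first $S-1$ columns of $\bL$. This is possible because it imposes $S-1$ homogeneous linear equations on $S$ unknowns. Then $\bx$ is a unit vector spanned by eigenvectors with eigenvalues at least $\lambda_S$. Choosing $\by=\frac{\sigma}{\sigma+\mu}\bu$ in \eqref{eq:key} yields
\[
\lambda_S\le\bx^T\bR\bx\le\frac{\sigma\mu^2+\mu\sigma^2}{(\sigma+\mu)^2}=\frac{\mu\sigma}{\sigma+\mu}
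\]
as claimed.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:mse}}
Since $\bG\bS\bK=\bT$, equations \eqref{eq:model} and \eqref{eq:data} give $\bv-\hat{\bv}_K=\bR\gam-\bG\bar{\bm e}$. The vector $\bar{\bm e}$ has mean zero and covariance $\nu^2\bS\bS^T=\nu^2\bI$, so
\begin{align*}
\text{MSE}&=\|\bR\gam\|_2^2+\nu^2\|\bG\|_{\rm F}^2\\
&=\sum_{i=1}^{NL}\lambda_i^2\tilde\gamma_i^2+\nu^2\|\bG\|_{\rm F}^2.
\end{align*}
By Lemma~\ref{lem:eig}, $\lambda_i^2\le\mu^2\sigma^2/(\sigma+\mu)^2$ for $i\le S$, and $\lambda_i^2\le\sigma^2$ for $i>S$. Each of the $S$ columns of $\bG$ has norm at most $\|\bK\|_2\|\bS^T\|_2\|\bC^{-1}\|_2\le\sigma/\mu$, so $\|\bG\|_{\rm F}^2\le S\sigma^2/\mu^2$. This proves \eqref{eq:bound}.\hfill$\square$

\end{document}
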